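# Uniform Diffusion Models at Finite Width: The Leave-One-Out Denoiser and the Cost of Copying

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Uniform Diffusion Model (UDM) can be read as a denoiser or plugged directly into the bridge. Gourevitch et al. proved that the plug-in optimum is the leave-one-out posterior, and that both readings attain the same ELBO when the prediction is unconstrained. We extend this result to a softmax head of width $d$ on a vocabulary of size $K\gg d$, where the two optima separate. For every data distribution, the excess loss of the best plug-in head is at most a constant times that of the best denoiser head, up to a term of order $o(1/d)$. The converse fails. When the leave-one-out posterior is spread over a constant fraction of the vocabulary, every denoiser head loses order $\min\{\log K,\log^2K/d\}$ nats per token, and this order is tight. On class-based sequence models with $d\ge\log^2K$, the optimal excess of the $n$-step loss is zero for the plug-in and $\Theta((1+\log^2K/n)/d)$ for the denoiser, uniformly in $n$. The bounds allow an arbitrary backbone and any sequence length.

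## 1 Introduction

Discrete diffusion models generate a sequence by reversing a process that corrupts its tokens independently [1, 2, 3]. In a UDM, the corruption resamples tokens uniformly. The network returns one probability vector per position, and there are two common ways to use it. The *marginalization* parameterization treats it as a denoiser and averages the bridge against it. The *plug-in* parameterization substitutes it for the clean token in the bridge.

Gourevitch et al. [4, Proposition 1] showed that the plug-in attains the minimum of the negative ELBO (NELBO), and that for UDM its unique minimizer is the leave-one-out (LOO) posterior. Casado Noguerales et al. [5] identified the same target for general token-wise noising. Both results optimize over all predictions, and then the two parameterizations describe the same models. They therefore cannot say which one is preferable, and [4] leaves open a theoretical account of the observed advantage of the LOO.

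In practice the logits come from a linear layer whose width is far below the vocabulary size. The OpenWebText models of [4] have $d=768$ and $K\approx5\cdot10^4$. We study the optimum of the NELBO under this constraint. The denoiser differs from the LOO by a bonus of about $\log K$ on the logit of the current token. As that token varies, the bonus is a multiple of the $K\times K$ identity matrix, which a narrow head can only approximate.

**Contributions.** Our main result, Theorem 1, compares the two optima at finite width for every data distribution. First, any denoiser head can be turned into a plug-in head with the same output matrix and a comparable excess loss. Second, every denoiser head pays a cost for copying, which we bound from below in terms of the spread of the LOO posterior. Third, after doubling the width, a cost of the same order is all that the denoiser loses.

We then determine how this cost depends on the objective. For class-based data, Theorem 2 gives its order jointly in $K$, $d$ and the number of steps. It is $\Theta(\log^2K/d)$ for cross-entropy and only $\Theta(1/d)$ for the continuous-time NELBO. To our knowledge, these are the first separations between the optimal losses of the two parameterizations.

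**Notation.** The vocabulary is $[K]$, its simplex is $\Delta_K$, and $e_k$ is the $k$-th basis vector. For $\mathbf x\in[K]^L$, we write $\mathbf x^{-\ell}$ for the tokens other than $\mathbf x^\ell$. The symbol $\operatorname{avg}$ denotes a uniform average. We use the nonnegative functions
$$
\varphi(x)=e^x-1-x,\qquad \Phi(x,x')=x\log(x/x')-x+x',
$$
which satisfy $\Phi(x,xe^{\xi})=x\varphi(\xi)$. Finally, $\Lambda=\min\{\log K,\ \log^2K/d\}$.

## 2 Preliminaries on uniform diffusion models

Let $X_0\sim p_0$ on $[K]^L$ and let $\pi$ be uniform on $[K]$. The schedule $\alpha_t$ is continuously differentiable and decreases strictly from $\alpha_0=1$ to $\alpha_1=0$. Given $0\le s<t\le1$, put $a=\alpha_t/\alpha_s$. Positions evolve independently with kernel
$$
q_{t|s}(k|y)=a\mathbf 1_{k=y}+(1-a)\pi(k).
$$
The bridge is extended to $\mu\in\Delta_K$ by Bayes' formula:
$$
q_{s|0,t}(y|\mu,k)=q_{t|s}(k|y)\,\frac{\alpha_s\mu(y)+(1-\alpha_s)\pi(y)}{\alpha_t\mu(k)+(1-\alpha_t)\pi(k)}.
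$$

A *context* at time $t$ is a pair $(\ell,\mathbf x_t^{-\ell})$. Its LOO posterior is
$$
\nu(y)=\mathbb P(X_0^\ell=y\mid X_t^{-\ell}=\mathbf x_t^{-\ell}).
$$
Set $u=\alpha_s\nu+(1-\alpha_s)\pi$ and $v=\alpha_t\nu+(1-\alpha_t)\pi$. Given the context, $(X_s^\ell,X_t^\ell)$ has law $u(y)q_{t|s}(k|y)$. Hence $X_t^\ell$ has law $v$, and the exact token-wise reverse transition is $q_{s|0,t}(\cdot|\nu,k)$.

**Heads and parameterizations.** A *head of width $d$* produces logits
$$
f(\mathbf x_t,t)^\ell=Wh(\mathbf x_t,t)^\ell+b,\qquad W\in\mathbb R^{K\times d},\quad b\in\mathbb R^K,
$$
where the backbone $h$ is any measurable function. In a fixed context, $f_k$ denotes the logits when $\mathbf x_t^\ell=k$. The head is *hollow* if $f_k$ never depends on $k$.

The plug-in transition is $q_{s|0,t}(\cdot|\operatorname{softmax}(f_k),k)$. The marginalization transition is $\sum_x\operatorname{softmax}(f_k)(x)\,q_{s|0,t}(\cdot|e_x,k)$. Dividing these mixture weights by $q_{t|0}(k|x)$ and renormalizing, as in [4], shows that both transitions have the form $q_{s|0,t}(\cdot|\hat\nu_k,k)$, with
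$$
\hat\nu_k^{\rm plug}=\operatorname{softmax}(f_k),\qquad
\hat\nu_k^{\rm marg}=\operatorname{softmax}(f_k-c_te_k),\qquad
c_t=\log\Big(1+\frac{K\alpha_t}{1-\alpha_t}\Big).\tag{1}
$$
Note that $K\alpha_t\le e^{c_t}\le K/(1-\alpha_t)$.

**Objectives.** The excess loss of one step in one context is
$$
E=\sum_kv(k)\,\mathrm{KL}\big(q_{s|0,t}(\cdot|\nu,k)\,\big\|\,q_{s|0,t}(\cdot|\hat\nu_k,k)\big).
$$
Let $\mathcal E^{\rm plug}_{s,t}(f)$ and $\mathcal E^{\rm marg}_{s,t}(f)$ be its mean over the random context $(\ell,X_t^{-\ell})$, with $\ell$ uniform. On a grid $0=t_0<\dots<t_n=1$, the expected NELBO exceeds its minimum over all factorized transitions by $L\sum_i\mathcal E_{t_{i-1},t_i}$ [4, Section 3.1]. We study the optimal gaps per token,
$$
G^{\bullet}_n(d)=\inf_{f\text{ of width }d}\ \sum_{i=1}^n\mathcal E^\bullet_{t_{i-1},t_i}(f),\qquad\bullet\in\{\mathrm{plug},\mathrm{marg}\}.
$$
The quantity $\mathcal E_{0,t}$ is the excess denoising cross-entropy at time $t$. Replacing the sum by $\int_0^1\mathcal E_{0,t}\,dt$ defines the cross-entropy gap $G^\bullet_{\rm CE}(d)$. Replacing it by $\int_0^1\lim_{s\uparrow t}\mathcal E_{s,t}/(t-s)\,dt$ defines the gap $G^\bullet_\infty(d)$ of the continuous-time NELBO.

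## 3 Comparing the parameterizations at finite width

### 3.1 Stability of the leave-one-out optimum

We first need to know how the loss grows away from its minimizer. Define $\hat u_k,\hat v_k$ from $\hat\nu_k$ as $u,v$ were defined from $\nu$, and let $z_k=v(k)/\hat v_k(k)$.

> **Proposition 1.** For all predictions $\hat\nu_1,\dots,\hat\nu_K\in\Delta_K$,
> $$E\ge(1-a)\sum_k\pi(k)\big[\mathrm{KL}(u\|\hat u_k)+\varphi(\log z_k)\big].\tag{2}$$
> If $\hat\nu_k=\hat\nu$ for all $k$, then
> $$E\le\min\Big\{1,\frac{3(1-a)}{1-\alpha_t}\Big\}\,\mathrm{KL}(u\|\hat u).\tag{3}$$

The proof, in Appendix A.1, works for any reference $\pi$ with positive entries. By Pinsker's inequality, (2) gives
$$
E\ge\tfrac12\alpha_s(\alpha_s-\alpha_t)\sum_k\pi(k)\|\hat\nu_k-\nu\|_1^2 .
$$
This recovers the uniqueness theorem of [4] in quantitative form. The weights in (2) are $\pi(k)$ whatever the data, so the prediction must be accurate even when the current token is implausible. All our comparisons rest on this fact.

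### 3.2 The optimal gaps

Copying can only be costly when the context leaves the token uncertain. If $p_0$ is a point mass, both gaps vanish at width two. To measure this uncertainty, fix $\tau,\omega\in(0,1]$ and call a context *spread* if
$$
\#\{y:\nu(y)\ge\tau/K\}\ge\omega K.
$$
Let $\vartheta_t$ be the probability that the context at time $t$ is spread.

> **Theorem 1.** Fix a schedule, a grid with $n\ge2$, and $\delta\in(0,1)$, $\tau,\omega\in(0,1]$. There are constants $C,K_0$, depending only on these choices, such that for all $K\ge K_0$, all $L$, all $p_0$ and all $1\le d\le K^{1-\delta}$:
>
> (i) $G_n^{\rm plug}(d)\le C\,G_n^{\rm marg}(d)+CK^{-1+\delta/2}$, even if the plug-in head is required to be hollow;
>
> (ii) $G_n^{\rm marg}(d)\ge\vartheta_{t_1}\Lambda/C$;
>
> (iii) $G_n^{\rm marg}(2d)\le G_n^{\rm plug}(d)+C\Lambda$.

Since $K^{-1+\delta/2}=o(1/d)$ and $\Lambda\ge1/d$, whenever $\vartheta_{t_1}$ is bounded below we obtain
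$$
G_n^{\rm marg}(2d)\ \lesssim\ G_n^{\rm plug}(d)+\Lambda\ \lesssim\ G_n^{\rm marg}(d).
$$
Up to constants and a doubling of the width, the denoiser thus pays the cost of representing the LOO plus a cost $\Lambda$. The three parts follow from Propositions 2, 3 and 4 below, as detailed in Appendix C.2.

### 3.3 From a denoiser head to a leave-one-out head

The exact conversion (1) can raise the rank of the logits to $K$. Averaging the logits over the current token keeps the output matrix unchanged. It also cancels the bonus, because $\operatorname{avg}_kc_te_k$ is a constant vector.

> **Proposition 2.** Let $f$ be a head with parameters $(W,b)$. The hollow head $g=\operatorname{avg}_kf_k$ satisfies
> $$\mathcal E^{\rm plug}_{0,t}(g)\le\frac{\mathcal E^{\rm marg}_{0,t}(f)}{1-\alpha_t}.$$
> For every $s<t$ and every integer $2\le r\le K/2$, some hollow head $g$ with the same $(W,b)$ satisfies
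> $$\mathcal E^{\rm plug}_{s,t}(g)\le\frac{15r}{\alpha_s(1-\alpha_t)}\,\mathcal E^{\rm marg}_{s,t}(f)+\frac{12r(1-a)}{(1-\alpha_t)^2}\,K^{-1+2/r}.$$

For $s>0$ the loss is not convex in the logits, and a few very negative entries can ruin the full average. The proof in Appendix A.2 therefore averages only $r$ random rows.

## 4 The cost of copying

### 4.1 Lower and upper bounds for one step

> **Proposition 3.** Let $f$ be any head of width $d\ge1$.
>
> (a) If $c_t\ge2$ and $\omega K\ge4(d+2)$, then for every $s<t$,
> $$\mathcal E^{\rm marg}_{s,t}(f)\ge\vartheta_t\,\frac{(1-a)\,\alpha_t^2\tau^2\omega^2}{192\,(d+2)}.$$
>
> (b) Fix $\delta,\alpha_*\in(0,1)$. There are $\kappa>0$ and $K_0$, depending only on $(\delta,\alpha_*,\tau,\omega)$, such that for $K\ge K_0$, $d\le K^{1-\delta}$ and $\alpha_*\le\alpha_t<1$,
> $$\mathcal E^{\rm marg}_{0,t}(f)\ge\kappa\,\vartheta_t\,(1-\alpha_t)\,\Lambda.$$
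> If moreover $d/\log K\to\infty$, one may take $\kappa=(\delta/5-o(1))\tau\omega^2$.

The proof is in Appendix B. It treats each context separately, so the bounds remain true if $W$ and $b$ depend on the context and on time.

Part (b) needs more than the classical rank bounds for perturbations of the identity. Those control squared errors, whereas cross-entropy charges only linearly for a logit that is too low, and we put no bound on the logits. In the other direction, random sign features are enough.

> **Proposition 4.** For every grid, every head $f$ of width $d$ and every $m\ge1$, some head $g$ of width $d+m$ satisfies
> $$\sum_i\mathcal E^{\rm marg}_{t_{i-1},t_i}(g)\le\sum_i\Big[\mathcal E^{\rm plug}_{t_{i-1},t_i}(f)+\min\Big\{c_{t_i},\frac{c_{t_i}^2}{2m}\Big\}\Big].$$

The construction is given in Appendix C.1.

### 4.2 Dependence on the objective

The constants of Theorem 1 depend on the grid. We now resolve this dependence on a family of class-based models [6]. Split the vocabulary into $Q$ classes of equal size. Draw a class sequence from any law with full support on $[Q]^L$, then draw each token independently and uniformly in its class. We call the resulting $p_0$ a *$Q$-class model*.

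> **Theorem 2.** Fix $Q\ge1$ and $\delta\in(0,1)$, and take $\alpha_t=1-t$ and $t_i=i/n$. Let $K$ be large enough in terms of $(Q,\delta)$, and let $\log^2K\le d\le K^{1-\delta}$. For every $Q$-class model and every $n\ge2$,
> $$G_n^{\rm plug}(d)=G_\infty^{\rm plug}(d)=G_{\rm CE}^{\rm plug}(d)=0,$$
> whereas
> $$G_n^{\rm marg}(d)\asymp\frac1d\Big(1+\frac{\log^2K}{n}\Big),\qquad G_\infty^{\rm marg}(d)\asymp\frac1d,\qquad G_{\rm CE}^{\rm marg}(d)\asymp\frac{\log^2K}{d}.$$
> The implied constants depend only on $(Q,\delta)$.

The proof is in Appendix C.3. The two orders have a simple origin. A head can give the current token exactly the right probability if it gives up an $O(1/d)$ fraction of the other tokens. For $s>0$, the noise keeps a mass $(1-\alpha_s)/K$ on each of those tokens, so the loss is $O(1/d)$. Cross-entropy has no such floor.

## 5 Related Works

**Leave-one-out denoiser.** LOO predictors and hollow architectures were used by Sun et al. [7] and Zhao et al. [8]. The closest results are the unconstrained optimality theorems and conversion formulas of [4, 5]. Casado Noguerales et al. [5] also point out that a denoiser must learn a known Bayes factor, and show that the NELBO of an uninformative denoiser diverges as the time cutoff vanishes. That result concerns initialization, while ours concern the best head of a given width. Li et al. [9] give a rank condition on the noising kernel for uniqueness of the denoiser optimum. Dmitriev et al. [10] relate LOO errors to sampling error, and Chen and Wang [11] use a reverse data-processing inequality of the same kind as (3).

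**Softmax bottleneck.** The rank constraint on logits was identified by Yang et al. [12]. Godey and Artzi [13] note that it does not restrict the reachable top-1 probabilities. Here the difficulty is to match one distinguished probability together with all the others. Liu et al. [14] connect losses of order $1/d$ to interference between token vectors. Our random sign features are the usual Johnson–Lindenstrauss construction [15], and placing tokens on a circle is a standard way to make each of them an argmax.

**Rank bounds and measure decompositions.** Proposition 3(a) uses the trace argument of Welch [16] and Alon [17]. Lemma 1 is a finite variant of the entropy-efficient decompositions of Eldan [18] and of El Alaoui and Montanari [19]. The coupling built from it trades correlation against mutual information, as in information-constrained transport [20]. We prove the versions we need directly.

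## 6 Conclusion

The LOO posterior and the denoiser carry the same information, but a linear head does not represent them equally well. The plug-in parameterization loses at most a constant factor and a lower-order term on any data distribution. The denoiser incurs a copying cost on all spread distributions, and no choice of backbone removes it.

**Limitations and future work.** Our results concern population losses. They do not address optimization or the top-$p$ frontiers of [4], so they answer only the likelihood side of the question raised there. The constants are not optimized, and the lower bounds weaken when the LOO posterior is concentrated, as it often is for text.

We ran no experiments. On OpenWebText, [4] reports perplexities of 25.45 (denoiser) and 25.18 (LOO) under cross-entropy training, against 25.20 and 25.30 under ELBO training. A larger denoiser penalty under cross-entropy agrees qualitatively with Theorem 2, but we do not claim that copying accounts for these numbers. Varying the head width with a fixed backbone would test this.

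## Appendix Outline

Appendix A proves the stability bounds and the conversion to a hollow head. Appendix B proves the lower bounds. Appendix C constructs the denoiser heads and completes the proofs of both theorems. Throughout, we abbreviate $c=c_t$.

## A Stability and averaging

### A.1 Proof of Proposition 1

The excess $E$ is the KL divergence between the joint laws
$$
u(y)q_{t|s}(k|y)\qquad\text{and}\qquad v(k)q_{s|0,t}(y|\hat\nu_k,k)=z_k\hat u_k(y)q_{t|s}(k|y).
$$
Write it as a sum of terms $\Phi$ and use the homogeneity of $\Phi$. This gives the identity
$$
E=(1-a)\sum_k\pi(k)\sum_y\Phi\big(u(y),z_k\hat u_k(y)\big)+a\sum_k\Phi\big(u(k),z_k\hat u_k(k)\big).\tag{4}
$$
The sum over $y$ equals $\mathrm{KL}(u\|\hat u_k)+\varphi(\log z_k)$, which proves (2).

Suppose now that $\hat\nu_k=\hat\nu$. Let $p_\alpha=\alpha\nu+(1-\alpha)\pi$, define $\hat p_\alpha$ likewise, and set $\psi(\alpha)=\mathrm{KL}(p_\alpha\|\hat p_\alpha)$. The chain rule gives
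$$
E=\psi(\alpha_s)-\psi(\alpha_t)\le\psi(\alpha_s),
$$
which settles the case $s=0$. Let $s>0$ and $0<\alpha\le\alpha_s$. Since $\alpha\,\partial_\alpha p_\alpha=p_\alpha-\pi$,
$$
\alpha\psi'(\alpha)=\psi(\alpha)+\sum_y\pi(y)\varphi(x_y),\qquad x_y=\log\frac{p_\alpha(y)}{\hat p_\alpha(y)}.
$$
For every real $x$ we have $\min\{1,e^{-x}\}\varphi(x)\le\varphi(-x)$. For $x\le0$ this is $\sinh x\le x$. For $x\ge0$, both sides vanish at zero and their derivatives satisfy $xe^{-x}\le1-e^{-x}$.

As $(1-\alpha)\pi\le\min\{p_\alpha,\hat p_\alpha\}$, it follows that
$$
(1-\alpha)\sum_y\pi(y)\varphi(x_y)\le\sum_yp_\alpha(y)\varphi(-x_y)=\psi(\alpha).
$$
The function $\psi$ is convex with $\psi(0)=0$, so $\psi(\alpha)/\alpha\le\psi(\alpha_s)/\alpha_s$. Thus $\psi'(\alpha)\le2\psi(\alpha_s)/(\alpha_s(1-\alpha_s))$, and integration gives $(1-\alpha_s)E\le2(1-a)\psi(\alpha_s)$. Finally,
$$
(1-\alpha_t)E\le(1-\alpha_s)E+(1-a)E\le3(1-a)\psi(\alpha_s).\qquad\blacksquare
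$$

**Continuous time.** For $0<t<1$, the last sum in (4) is $O((t-s)^2)$, because its two arguments are positive and agree at $s=t$. Therefore
$$
\lim_{s\uparrow t}\frac{E}{t-s}=-\frac{\alpha_t'}{\alpha_t}\sum_kv(k)\pi(k)\sum_{y\ne k}\Phi\Big(\frac{v(y)}{v(k)},\frac{\hat v_k(y)}{\hat v_k(k)}\Big).
$$
This is the excess score entropy [3], so $G_\infty$ refers to the usual continuous-time NELBO.

### A.2 Proof of Proposition 2

Fix a context, let $\hat\nu_k=\operatorname{softmax}(f_k-ce_k)$, and set $\varepsilon_k=\mathrm{KL}(u\|\hat u_k)$. By (2),
$$
\operatorname{avg}_k\varepsilon_k\le E^{\rm marg}/(1-a).\tag{5}
$$
Any average of the $f_k$ has the form $Wh+b$, so it is an admissible output of a hollow head.

If $s=0$, then $u=\nu$ and $a=\alpha_t$. The map $g\mapsto\mathrm{KL}(\nu\|\operatorname{softmax}(g))$ is convex and invariant under adding constants. At $g=\operatorname{avg}_kf_k$ it is therefore at most $\operatorname{avg}_k\varepsilon_k$. The first claim follows from (3) and (5).

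For the second claim, draw distinct tokens $j_1,\dots,j_r$ uniformly and let $g=\operatorname{avg}_if_{j_i}$. Define
$$
\bar\nu(y)=\prod_i\hat\nu_{j_i}(y)^{1/r},\qquad Z=\sum_y\bar\nu(y)\in(0,1],\qquad S=e^{c/r}\sum_i\bar\nu(j_i).
$$
The vector $\operatorname{softmax}(g)$ is proportional to $\bar\nu$ with the entries $j_i$ multiplied by $e^{c/r}$. Hence
$$
\operatorname{softmax}(g)\ge\bar\nu/(Z+S)\quad\text{entrywise}.\tag{6}
$$
Put $\hat u=\alpha_s\operatorname{softmax}(g)+(1-\alpha_s)\pi$ and $w=\alpha_s\bar\nu+(1-\alpha_s)\pi$. Each $w(y)$ lies between the smallest and the largest of the $\hat u_{j_i}(y)$. Since $\Phi$ is nonnegative and convex in its second argument,
$$
A:=\sum_y\Phi(u(y),w(y))\le\sum_i\varepsilon_{j_i}.
$$
The total mass of $w$ is $1-\zeta$, where $\zeta=\alpha_s(1-Z)$. The log-sum inequality gives $A\ge\Phi(1,1-\zeta)\ge\zeta^2/2$. We claim that
$$
\mathrm{KL}(u\|\hat u)\le5A/\alpha_s+2S.\tag{7}
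$$

*Case $Z\le1/2$.* By (6), $\hat u\ge w/(1+S)$, so $\mathrm{KL}(u\|\hat u)\le A+\zeta+S$. Here $\zeta\ge\alpha_s/2$, hence $\zeta\le2\zeta^2/\alpha_s\le4A/\alpha_s$. This proves (7).

*Case $Z>1/2$.* Let $w'=\alpha_s\bar\nu/Z+(1-\alpha_s)\pi$, a probability vector. By (6), $\hat u\ge w'/(1+2S)$. Entrywise,
$$
\Phi(u,w')+\Phi(u,w^2/w')=2\Phi(u,w)+(w'-w)^2/w'.
$$
Since $w'\ge\alpha_s\bar\nu/Z$, the last term sums to at most $\zeta^2/\alpha_s\le2A/\alpha_s$. Thus $\mathrm{KL}(u\|\hat u)\le2A+2A/\alpha_s+2S$, which again proves (7).

It remains to bound $S$. Let $\mu_i=\operatorname{avg}_{i'\ne i}\hat\nu_{j_{i'}}$. The AM–GM inequality and $\hat\nu_{j_i}\le1$ give $\bar\nu(j_i)\le\mu_i(j_i)^{1-1/r}$. Given the other indices, $j_i$ is uniform on at least $K/2$ tokens, so $\mathbb E\mu_i(j_i)\le2/K$. By Jensen's inequality,
$$
\mathbb ES\le re^{c/r}(2/K)^{1-1/r}\le\frac{2rK^{-1+2/r}}{1-\alpha_t}.
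$$
Also $\mathbb EA\le r\operatorname{avg}_k\varepsilon_k$. Choose indices for which the right side of (7) is at most its mean. Applying (3) and (5) and averaging over contexts gives the result. $\blacksquare$

## B Lower bounds

### B.1 A rank inequality for the loss $\varphi$

Let $\Omega$ be finite and $h,w:\Omega\to\mathbb R^d$. For a probability vector $p$ on $\Omega$, set
$$
\Gamma(p)=\mathbb E_p\langle h,w\rangle-\langle\mathbb E_ph,\mathbb E_pw\rangle.
$$

**Lemma 1.** *Let $P$ have full support and satisfy $\Gamma(P)\ge d/2$. There is a finite mixture $P=\sum_z\lambda_zp_z$ such that*
$$
\sum_z\lambda_z\big[\Gamma(p_z)+\mathrm{KL}(p_z\|P)\big]\le\frac d2\Big(1+\log\frac{2\Gamma(P)}d\Big).
$$

*Proof.* For $\gamma>0$, let $F_\gamma(p)=\gamma\Gamma(p)+\mathrm{KL}(p\|P)$. Let $V(\gamma)$ be the minimum of $\sum_z\lambda_zF_\gamma(p_z)$ over finite mixtures equal to $P$. It is attained because the graph of $F_\gamma$, and hence its convex hull, is compact.

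Let $p$ be a component of positive weight in a minimizer. Take $\xi:\Omega\to\mathbb R$ with $\mathbb E_p\xi=0$ and $\mathbb E_p\xi^2=1$. For small $\epsilon$ we may split $p$ equally into $p_\pm=p(1\pm\epsilon\xi)$. Minimality gives
$$
0\le F_\gamma(p_+)+F_\gamma(p_-)-2F_\gamma(p)=\epsilon^2\big(1-2\gamma\langle\mathbb E_p[\xi h],\mathbb E_p[\xi w]\rangle\big)+O(\epsilon^4).
$$
The inner product is therefore at most $1/(2\gamma)$. Sum it over an $L^2(p)$-orthonormal basis of the span of the centered coordinates of $w$. This basis has at most $d$ elements, and by Parseval's identity the sum is $\Gamma(p)$. Hence $\Gamma(p)\le d/(2\gamma)$.

Using the same mixture at $\gamma'>\gamma$ yields
$$
V(\gamma')\le V(\gamma)+(\gamma'-\gamma)\frac d{2\gamma}.
$$
At $\gamma_0=d/(2\Gamma(P))\le1$, the trivial mixture gives $V(\gamma_0)\le d/2$. Summing over partitions of $[\gamma_0,1]$ with mesh tending to zero gives $V(1)\le\frac d2(1+\log(1/\gamma_0))$. $\blacksquare$

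**Lemma 2.** *Let $M_{ij}=\langle h_i,w_j\rangle+\eta_i+\eta'_j$ for $i,j\in[N]$, with $h_i,w_j\in\mathbb R^d$ and $\eta_i,\eta'_j\in\mathbb R$. If $T=\operatorname{avg}_iM_{ii}-\operatorname{avg}_{i,j}M_{ij}>0$, then*
$$
\operatorname{avg}_{i,j}\varphi(M_{ij})\ge\Psi_d(T):=\min\Big\{\frac{T^2}{5d},\frac T{10}\Big\}.
$$

*Proof.* Center the $h_i$ and the $w_j$, absorbing the change into $\eta$ and $\eta'$. Then $T=\operatorname{avg}_i\langle h_i,w_i\rangle$. Write $\bar\varphi=\operatorname{avg}\varphi(M)$, and let $\mathrm I$ denote mutual information. For any pair $(Y,Y')$ with uniform marginals on $[N]$, the Gibbs variational inequality and $\log x\le x-1$ give
$$
\mathbb E\langle h_Y,w_{Y'}\rangle=\mathbb EM_{YY'}-\operatorname{avg}M\le\mathrm I(Y;Y')+\log\operatorname{avg}_{i,j}e^{M_{ij}}-\operatorname{avg}M\le\mathrm I(Y;Y')+\bar\varphi.\tag{8}
$$

Suppose first that $T\le d/2$, and choose an integer $r$ with $x=2rT/d\in[3,4]$. Apply Lemma 1 to the uniform law $P$ on $[N]^r$ and the maps
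$$
\tilde h(\mathbf y)=\sum_{i=1}^rh_{y_i},\qquad\tilde w(\mathbf y)=\sum_{i=1}^rw_{y_i},
$$
for which $\Gamma(P)=rT$. Draw $Z\sim\lambda$, then draw $\mathbf Y$ and $\mathbf Y'$ independently from $p_Z$. Both are uniform on $[N]^r$, and
$$
\mathbb E\langle\tilde h(\mathbf Y),\tilde w(\mathbf Y')\rangle=rT-\sum_z\lambda_z\Gamma(p_z),\qquad
\mathrm I(\mathbf Y;\mathbf Y')\le\mathrm I(\mathbf Y;Z)=\sum_z\lambda_z\mathrm{KL}(p_z\|P).
$$
Lemma 1 therefore gives
$$
\mathbb E\langle\tilde h(\mathbf Y),\tilde w(\mathbf Y')\rangle-\mathrm I(\mathbf Y;\mathbf Y')\ge\tfrac d2(x-1-\log x).\tag{9}
$$
Each of the two vectors has independent coordinates, so
$$
\sum_{i,j}\mathrm I(Y_i;Y'_j)\le\sum_i\mathrm I(Y_i;\mathbf Y')\le\mathrm I(\mathbf Y;\mathbf Y').
$$
Summing (8) over the $r^2$ pairs $(Y_i,Y'_j)$ thus bounds the left side of (9) by $r^2\bar\varphi$. Hence
$$
\bar\varphi\ge\frac{2T^2}d\cdot\frac{x-1-\log x}{x^2}\ge\frac{T^2}{5d}.
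$$
The last step holds because $x-1-\log x-x^2/10$ is concave on $[3,4]$ and positive at both endpoints.

If $T>d/2$, apply this to $\theta M$ with $\theta=d/(2T)$. Since $\varphi(\theta x)\le\theta\varphi(x)$, we get $\theta\bar\varphi\ge d/20$, that is, $\bar\varphi\ge T/10$. $\blacksquare$

### B.2 Proof of Proposition 3(a)

Since $E\ge0$ in every context, it suffices to bound $E$ in a spread one. Let $A=\{y:\nu(y)\ge\tau/K\}$ and $N=|A|\ge\omega K$. On $A$ we have $\nu\ge\tau u$ and $\nu\ge\tau v$. For $k,y\in A$, put
$$
\Xi_{ky}=\log\frac{\hat\nu_k(y)}{\nu(y)},\qquad R=\operatorname{avg}_{k,y}\min\{1,\Xi_{ky}^2\},\qquad D=\operatorname{avg}_k\mathbf 1_{\Xi_{kk}\le-1}.
$$
By (1), the matrix $M=\Xi+cI$ is the sum of $(f_k(y))_{k,y}$, a function of $k$ and a function of $y$. It thus has the form in Lemma 2, and its rank is at most $d'=d+2$.

*The loss controls $R$ and $D$.* We have
$$
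|\hat u_k(y)-u(y)|\ge\Delta:=\tfrac12\alpha_s\nu(y)\min\{1,|\Xi_{ky}|\},\qquad\Delta\le u(y)/2.
$$
Using $\Phi(x,x')\ge(\sqrt x-\sqrt{x'})^2$, we get
$$
\Phi(u(y),\hat u_k(y))\ge\frac{\Delta^2}{4(u(y)+\Delta)}\ge\frac{\Delta^2}{6u(y)}\ge\frac{\alpha_t^2\tau^2}{24K}\min\{1,\Xi_{ky}^2\}.
$$
If $\Xi_{kk}\le-1$, then $\hat v_k(k)\le v(k)(1-\alpha_t\tau/2)$. In that case $\log z_k\ge\alpha_t\tau/2$ and $\varphi(\log z_k)\ge\alpha_t^2\tau^2/8$. Substituting both bounds in (2) gives
$$
E\ge(1-a)\,\alpha_t^2\tau^2\omega^2\,(R+D)/24.\tag{10}
$$

*The rank forces $R+D$ to be large.* Draw a uniform subset $J\subset A$ of size $4d'$. Keep $k\in J$ if
$$
\Xi_{kk}>-1\qquad\text{and}\qquad\sum_{y\in J\setminus\{k\}}\min\{1,\Xi_{ky}^2\}<1.
$$
By Markov's inequality, some $J$ keeps $m\ge4d'(1-D-4d'R)$ indices. In the corresponding principal submatrix of $M$, each diagonal entry is at least $c-1\ge1$. The squared off-diagonal entries of each row sum to less than $1$.

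Divide each row by its diagonal entry. The resulting matrix $M'$ has trace $m$ and $\|M'\|_F^2\le2m$. The inequality $(\operatorname{tr}M')^2\le\operatorname{rank}(M')\|M'\|_F^2$ gives $m\le2d'$. Hence $D+4d'R\ge1/2$, so $R+D\ge1/(8d')$. We conclude by (10). $\blacksquare$

### B.3 Proof of Proposition 3(b)

Keep the spread context and the set $A$, and take $s=0$. For $k,y\in A$, now put
$$
\Xi_{ky}=\log\frac{z_k\hat\nu_k(y)}{\nu(y)},\qquad R=\operatorname{avg}_{k,y}\varphi(\Xi_{ky}),\qquad D=\operatorname{avg}_k\varphi(\Xi_{kk}).
$$
The matrix $M=\Xi+cI$ again has the form in Lemma 2. Identity (4) gives
$$
E\ge(1-\alpha_t)\tau\omega^2R+\alpha_t\tau\omega D.\tag{11}
$$
Fix $\epsilon\in(0,1/2)$. If $R+D\ge\epsilon\log K$, then
$$
E\ge\epsilon\alpha_*(1-\alpha_t)\tau\omega^2\log K.\tag{12}
$$

Suppose instead that $R+D<\epsilon\log K$. We rescale $M$ so that its diagonal contributes little to $\operatorname{avg}\varphi$. Set $\theta=(1-\epsilon)\delta\log K/c$. Since $c\ge\log K+\log\alpha_*$, we have $\theta\le\delta$ for large $K$. All the $o(\cdot)$ terms below are uniform in the head, the context, $d$ and $\alpha_t$.

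Using $|x|\le1+\varphi(x)$, the quantity $T$ of Lemma 2 for $\theta M$ satisfies
$$
T\ge\theta\,(c-c/N-2-R-D)\ge\big((1-\epsilon)^2-o(1)\big)\,\delta\log K.
$$
Next, $\varphi(x+x')\le\varphi(x)+e^{x+x'}$ for $x'\ge0$, and $e^{\theta x}\le\max\{1,e^x\}\le2+2\varphi(x)$. Hence
$$
\operatorname{avg}\varphi(\theta M)\le\theta R+\frac{2e^{\theta c}(1+D)}N\le\delta R+\frac{2(1+\log K)}{\omega K^{\epsilon\delta}\,d},
$$
where we used $d\le K^{1-\delta}$. Lemma 2 now yields
$$
\delta R\ge\Psi_d\Big(\big((1-\epsilon)^2-o(1)\big)\delta\log K\Big)-o(1/d).\tag{13}
$$
We have $\Psi_d(x\log K)\ge x^2\Lambda/10$ for $0<x\le1$, and $\Lambda\ge1/d$. With $\epsilon=1/4$, inequalities (11)–(13) prove the first claim.

If $d/\log K\to\infty$, then $\Lambda=\log^2K/d=o(\log K)$, so (12) exceeds the claimed bound. In the other case, (13) gives $R\ge((1-\epsilon)^4\delta/5-o(1))\Lambda$. Letting $\epsilon\downarrow0$ proves the second claim. $\blacksquare$

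## C Constructions

### C.1 Proof of Proposition 4

Draw independent uniform vectors $\sigma_y\in\{\pm1\}^m$ and append $\sigma_y$ to the $y$-th row of $W$. For any $\gamma\ge0$, which may depend on $t$, the enlarged head can output
$$
g_k(y)=f_k(y)+\gamma\langle\sigma_k,\sigma_y\rangle/m.
$$
Let $\rho_k=\operatorname{softmax}(f_k+\gamma e_k)$. Then $\operatorname{softmax}(g_k)(y)=\rho_k(y)e^{\xi_y}/Z$, where $Z$ normalizes and $\xi_k=0$. For $y\ne k$,
$$
\mathbb E\xi_y=0,\qquad\mathbb Ee^{\xi_y}=\cosh(\gamma/m)^m\le e^{\gamma^2/(2m)}.
$$

Let $P$ and $P'$ be the marginalization transitions with denoisers $\rho_k$ and $\operatorname{softmax}(g_k)$. For each destination $y$, the ratio $ZP'(y)/P(y)$ is a convex combination of the $e^{\xi_x}$, with weights independent of the signs. Jensen's inequality, used twice, gives
$$
\mathbb E\log\frac{P(y)}{P'(y)}\le\mathbb E\log Z\le\log\Big(1+(1-\rho_k(k))\big(e^{\gamma^2/(2m)}-1\big)\Big)\le\frac{\gamma^2}{2m}.\tag{14}
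$$
For $\gamma=c$, the transition $P$ is the plug-in transition of $f$, by (1). The expected loss therefore increases by at most $c^2/(2m)$.

For $\gamma=0$, we have $\operatorname{softmax}(g_k)\ge e^{-c}\operatorname{softmax}(f_k+ce_k)$ entrywise, so the increase is at most $c$. Take the better choice at each grid time, sum, and fix signs for which the total is at most its mean. $\blacksquare$

### C.2 Proof of Theorem 1

For (i), apply Proposition 2 to each step with $r=\lceil4/\delta\rceil$. The steps use the backbone at distinct times and leave $(W,b)$ unchanged, so they define a single hollow head. For (ii), keep only the step $(0,t_1)$ and apply Proposition 3(b) with $\alpha_*=\alpha_{t_1}>0$. For (iii), apply Proposition 4 with $m=d$, using $c_{t_i}\le\log K-\log(1-\alpha_{t_1})$. $\blacksquare$

### C.3 Proof of Theorem 2

Given its class, $X_0^\ell$ is uniform in that class and independent of the context. Thus $\nu$ is positive, constant on classes, and at most $Q/K$. The $Q$ class indicators span $\log\nu$, so all three plug-in gaps vanish.

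**Lower bounds.** On the most likely class, $\nu\ge1/K$. Every context is therefore spread with $\tau=1$ and $\omega=1/Q$.

Proposition 3(b) gives $\mathcal E^{\rm marg}_{0,t}\gtrsim t\log^2K/d$, uniformly in $t\le1/2$. This yields $G^{\rm marg}_{\rm CE}\gtrsim\log^2K/d$ and $G_n^{\rm marg}\gtrsim\log^2K/(nd)$.

Proposition 3(a) gives $\mathcal E^{\rm marg}_{s,t}\gtrsim(t-s)/d$ for $t\le1/2$. Summing over the first $\lfloor n/2\rfloor$ steps, or integrating, yields $G_n^{\rm marg}\gtrsim1/d$ and $G_\infty^{\rm marg}\gtrsim1/d$.

**The output matrix.** Let $B=\lfloor d/(6Q)\rfloor\ge2$ and $m=\lfloor d/2\rfloor$. Split each class into $B$ nonempty blocks of size at most $\lceil K/(QB)\rceil$, and give the tokens distinct angles $\phi_y\in[0,2\pi)$. For each block, take three columns: its indicator, and that indicator multiplied by $\cos\phi_y$ and by $\sin\phi_y$. Add the $m$ sign columns of Appendix C.1. The total width is at most $d$.

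**Steps with $s>0$.** Given the current token $k$, these columns span every vector
$$
g_k(y)=\beta_{\operatorname{block}(y)}-\lambda\,(1-\cos(\phi_y-\phi_k))\,\mathbf 1_{y\in\operatorname{block}(k)}.
$$
Take $\lambda$ so large that the subtracted term is at least $c$ for all $y\ne k$ in the block of $k$. Then $\hat\nu_k=\operatorname{softmax}(g_k-ce_k)$ attains its maximum over this block at $k$, and it is constant on every other block.

The coefficients $\beta$ let us prescribe any positive block masses. Choose the mass of the block of $k$ so that $\hat\nu_k(k)=\nu(k)$. This mass is at most the $\nu$-mass of the block. Distribute the rest proportionally to $\nu$, so that $\hat\nu_k\ge\nu$ outside the block.

Now $z_k=1$ and the last sum in (4) vanishes. Moreover, $\hat u_k\ge u$ except on at most $K/(QB)$ tokens. On those tokens, $u\le(Q\alpha_s+1-\alpha_s)/K\le Q/K$ and $\hat u_k\ge(1-\alpha_s)/K$. Consequently
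$$
\mathcal E^{\rm marg}_{s,t}\le\frac{1-a}B\log\Big(1+\frac{Q\alpha_s}{1-\alpha_s}\Big)\le\frac{Q\,(t-s)}B\cdot\frac{-\log(1-\alpha_s)}{\alpha_s}.
$$
The function $-\log(1-\alpha)/\alpha$ is increasing and integrable on $(0,1)$. The steps $i\ge2$ therefore contribute $O(Q/B)=O(Q^2/d)$ in total, uniformly in $n$. The same bound holds for the continuous-time integral, which proves $G_\infty^{\rm marg}\lesssim1/d$.

**Steps with $s=0$.** Use the construction of Appendix C.1 with $f_k=\log\nu$ and $\gamma=\min\{c,\log(Kd)\}$. Since $\gamma\le2\log K$ and $d\ge\log^2K$,
$$
e^{\gamma^2/(2m)}-1\lesssim\log^2K/d.
$$
If $\gamma=c$, then $\rho_k$ is the exact denoiser $\rho_k^\star$. In that case $\sum_kv(k)(1-\rho_k(k))$ is the conditional probability that $X_0^\ell\ne X_t^\ell$, which is at most $t$.

If $\gamma<c$, then
$$
1-\rho_k(k)\le-\log\rho_k(k)\le\frac1{Kd\,\nu(k)},
$$
which gives $\sum_kv(k)(1-\rho_k(k))\le t+1/d$. Also $\rho^\star_k\le\rho_k$ away from $k$, and $v(k)\rho^\star_k(k)\le\nu(k)$. Hence
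$$
\sum_kv(k)\,\mathrm{KL}(\rho_k^\star\|\rho_k)\le-\sum_k\nu(k)\log\rho_k(k)\le\frac1d.
$$
In both cases, (14) shows that on average over the signs, and uniformly in $t$,
$$
\mathbb E\,\mathcal E^{\rm marg}_{0,t}\lesssim\frac{1+t\log^2K}d.
$$
Taking $t=1/n$ and adding the other steps gives the upper bound on $G_n^{\rm marg}$. Integrating over $t$ gives the upper bound on $G^{\rm marg}_{\rm CE}$. In each case we fix signs for which the objective is at most its mean. $\blacksquare$
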